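\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Distributed $k$-Hop Observation Nearly Matches Every One-Hop Protocol for Safe Control of Uniformly Stabilizable, Well-Scaled Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much safety is lost by restricting agents to distributed $k$-hop observation. The benchmark is the class of all deterministic protocols, linear or not, in which neighbors exchange one message of unlimited size per step. The agents are discrete-time, linear, of bounded dimension and uniformly stabilizable, and the matrices and polyhedral constraints are uniformly scaled. On every graph, if some protocol is safe, then a $k$-hop controller satisfies all constraints up to a factor $1+\varepsilon$, where $k=O(\log(1/\varepsilon))$ without disturbances and $k=O(1/\varepsilon)$ with persistent disturbances. For bounded degree and polytopic uncertainty sets containing a fixed cube, a linear program finds such a controller with messages of $2^{O(k)}$ bits, in time $2^{2^{O(k)}}$ times a polynomial in the model size. These orders of range, message length and time are optimal in the worst case, the last under the exponential time hypothesis. In contrast, the centralized version of the problem is coNP-hard for a fixed $\varepsilon$.
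\end{abstract}

\section{Introduction}

Agents in a large network must often respect input limits and constraints on their relative states while talking only to their neighbors. Distributed $k$-hop observers extend the view of each agent beyond those neighbors \cite{Gasparri,Zaccherini}. Liu, Yan, Tian and Zhong \cite{Liu} recently combined such observers with linear feedback and a robust safety invariant (RSI) set in one system of linear matrix inequalities. In their method, $k$ is prescribed, bounds on the input increments are assumed, and the conditions are only sufficient. When the conditions fail, the designer cannot tell whether the cause is the value of $k$, the controller class or the network itself.

For constrained systems with delayed communication, convex synthesis is available over linear or affine disturbance feedback \cite{Sadraddini,Furieri,Wang}. Such policies can be suboptimal, and \cite{Lin} bounds their loss instance by instance. Guarantees that are uniform in the network size are known for unconstrained linear-quadratic control. There, the loss of a $k$-hop controller against the centralized optimum decays exponentially in $k$ on graphs of subexponential growth \cite{Shin,Zhou}. The constrained case is left open in \cite[Remark~3.11]{Shin}.

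This paper treats hard constraints over an infinite horizon and compares $k$-hop controllers with everything that the same network can implement. Since information travels one hop per step, distant information is also old information. It is therefore enough to show that a safe protocol can be made to forget, and this requires no property of the graph. Under the uniformity conditions of Assumption~\ref{as:reg}, we make three contributions.

\begin{enumerate}
\item We bound the range $k$ that brings a $k$-hop controller within a factor $1+\varepsilon$ of any safe protocol, on every graph. One formula interpolates between the two columns of Table~\ref{tab}.
\item For bounded degree and well-scaled polytopic uncertainty, we give a linear program that either returns such a controller with finite messages or proves that no protocol is safe. For fixed $\varepsilon$, it is solved in polynomial time.
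\item We prove matching worst-case lower bounds on the range, the message length and, under the exponential time hypothesis (ETH), the synthesis time. We also prove that the centralized problem is coNP-hard for a fixed $\varepsilon$. Thus, unless $\mathrm P=\mathrm{NP}$, the communication constraint makes approximate synthesis easier.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Worst-case cost of accuracy $\varepsilon$ under Assumptions~\ref{as:com}--\ref{as:poly}, for a fixed large $L$ and a fixed degree bound of at least three.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
 & No disturbance & Persistent disturbance\\
\hline
Range & $\Theta(\log(1/\varepsilon))$ & $\Theta(1/\varepsilon)$\\
Bits per message & $(1/\varepsilon)^{\Theta(1)}$ & $2^{\Theta(1/\varepsilon)}$\\
Time factor (ETH) & $2^{(1/\varepsilon)^{\Theta(1)}}$ & $2^{2^{\Theta(1/\varepsilon)}}$\\
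\hline
\end{tabular}
\end{table}

Several tools are borrowed. Convexity under this information pattern is classical \cite{Ho,Bamieh}, and relayed disturbance feedback with finite memory is used in \cite{Sadraddini}. Our averaging over restart times is a temporal form of the shifting technique \cite{Hochbaum}, and is related to the averaging of local linear programs in \cite{Kuhn}. The lower bounds use the encoding of circuits by linear inequalities \cite{Dobkin} and the index problem of one-way communication \cite{Kremer}. A related coNP-hardness result, for exact verification of a given control invariant polytope, appears in \cite{Villanueva}.

\section{PRELIMINARIES AND PROBLEM FORMULATION}

We write $\mathbb N=\{0,1,\ldots\}$. The symbol $\|\cdot\|$ denotes the infinity norm and its induced matrix norm, and $\|\cdot\|_1$ is the sum of the absolute entries of a vector. The cube of radius $r$ is $\{a:\|a\|\le r\}$. Dropping the agent index stacks vectors and forms block-diagonal matrices.

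\subsection{Graph and Communication Model}

The agents are the nodes of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes and distance $d(i,j)$. Let $V_k:=\max_i|\{j:d(i,j)\le k\}|$.

\begin{assumption}\label{as:com}
At time $t$, agent $i$ measures its own state $x_i(t)$. It sends each neighbor one message, computed from its measurements so far and the messages received before time $t$. It then chooses $u_i(t)$ from these data and the messages received at time $t$.
\end{assumption}

A \emph{protocol} is any family of deterministic rules of this form. The rules may be nonlinear and time-varying, may depend on the entire model, and may use unlimited memory and message size. If $r$ exchanges fit into one sampling period, our upper bounds apply to the $r$-th power of $\mathcal G$.

\subsection{Multi-Agent System}

Agent $i$ evolves as
\begin{equation}
\begin{aligned}
x_i(t+1)&=A_ix_i(t)+B_iu_i(t)+D_iw_i(t),\\
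x_i(0)&=E_i\xi_i,
\end{aligned}
\label{eq:dyn}
\end{equation}
where $\xi\in\Xi$ and $w_i(t)\in\mathcal W_i$. These sets contain the origin, and $\Xi$ need not be a product over the agents. The matrices $D_i$ and $E_i$ have full column rank and may have no columns. The system is \emph{disturbance-free} if every $w_i$ is absent, which is the model of \cite{Liu}.

Safety is specified by a finite set $\mathcal C$ of linear forms, each involving at most two agents, through
\begin{equation}
c(x(t),u(t))\le1,\qquad c\in\mathcal C,\quad t\in\mathbb N.
\label{eq:con}
\end{equation}
After division by their right-hand sides, the constraints $C_ix_i\le\mathbf 1$, $\|u_i\|\le u^i_{\max}$ and $|d_i(x_i-x_p)|\le b^i_p$ of \cite{Liu} have this form.

\begin{assumption}\label{as:reg}
There are an integer $L\ge2$ and gains $K_i$ such that, with $\rho:=1-1/L$:

1. $x_i$ and $u_i$ have dimension at most $L$, and $B_i,D_i,E_i,K_i$ have norm at most $L$;

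2. $\|(A_i+B_iK_i)^t\|\le L\rho^t$ for all $t\in\mathbb N$;

3. $\Xi$ and the sets $\mathcal W_i$ lie in the unit cube;

4. $\|c\|_1\le L$ for all $c\in\mathcal C$, and the constraints imply $\|x\|\le L$ and $\|u\|\le L$.
\end{assumption}

The agents may be heterogeneous and unstable, and the gains $K_i$ need not respect any constraint. Constants hidden in our upper bounds depend only on $L$ and, where one is stated, on the degree bound.

\subsection{Observer and Control System}

The \emph{innovations} of agent $i$ are $\omega_i(0):=\xi_i$ and $\omega_i(t):=w_i(t-1)$ for $t\ge1$. Agent $i$ recovers $\omega_i(t)$ from \eqref{eq:dyn} when it measures $x_i(t)$. Let $\Omega$ be the set of admissible innovation sequences. A protocol has \emph{range} at most $k$ if each $u_i(t)$ depends only on innovations of agents within $k$ hops of $i$. Define
\begin{align*}
\mathcal I(i,t)&:=\{(j,s):0\le s\le t,\ d(i,j)\le t-s+1\},\\
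\mathcal I_k(i,t)&:=\{(j,s)\in\mathcal I(i,t):t-s<k\}.
\end{align*}

\begin{definition}\label{def:ctrl}
Let $\hat\omega_j(s)$ be $\omega_j(s)$ or a quantized version of it. In the \emph{$k$-hop observer}, agent $i$ sends its neighbors at time $t$ the values $\hat\omega_j(t-d(i,j))$ for all $j$ with $d(i,j)\le\min\{k-1,t\}$. It stores
$\hat\chi_i(t):=(\hat\omega_j(s))_{(j,s)\in\mathcal I_k(i,t)}$,
indexed by the agent $j$ and the age $t-s$. A \emph{$k$-hop controller} has the form
\begin{equation}
u_i(t)=K_ix_i(t)+f_i^{\min\{t,k\}}(\hat\chi_i(t))
\label{eq:ctrl}
\end{equation}
for some maps $f_i^0,\ldots,f_i^k$.
\end{definition}

This observer tracks remote innovations in place of remote states. Its error is therefore independent of the controller. It needs no input predictor, no bound on input increments and no initial estimate.

\subsection{Problem Formulation}

The \emph{load} of a protocol is the supremum of $c(x(t),u(t))$ over $c\in\mathcal C$, $t\in\mathbb N$ and $\omega\in\Omega$. The protocol is \emph{safe} if its load is at most $1$. Its \emph{load from rest} is the same supremum restricted to $\xi=0$.

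\begin{definition}
For $\sigma\in[0,1]$, the system is \emph{$\sigma$-feasible} if some protocol is safe and some protocol has load from rest at most $1-\sigma$.
\end{definition}

Thus $\sigma$ is the margin that the disturbance alone leaves. A system with a safe protocol is always $0$-feasible. If it is also disturbance-free, it is $1$-feasible, because $u=0$ keeps it at rest. For $\varepsilon\in(0,1]$, define
\begin{equation}
\ell=\ell(\varepsilon,\sigma):=\int_0^1\frac{d\varphi}{\varepsilon+\sigma\varphi}
=\frac1\sigma\ln\Big(1+\frac\sigma\varepsilon\Big),
\label{eq:ell}
\end{equation}
with $\ell(\varepsilon,0)=1/\varepsilon$. The integral shows that $\ell\ge1/(\varepsilon+\sigma)$, that $\ell\ge\ln(1+1/\varepsilon)$, and that halving $\varepsilon$ at most doubles $\ell$.

\begin{problem}\label{prob}
Given the system, $\sigma$ and $\varepsilon$, either return a protocol with load at most $1+\varepsilon$ or report correctly that the system is not $\sigma$-feasible.
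\end{problem}

\section{DISTRIBUTED $k$-HOP OBSERVER AND LOSS ANALYSIS}

This section first describes what an arbitrary protocol can know. It then bounds the losses caused by a finite range and by finite messages. All proofs are collected in the Appendix.

\subsection{Information Structure}

\begin{lemma}\label{lem:cone}
Under any protocol, $x_i(t)$ and the messages sent by $i$ at time $t$ depend only on the $\omega_j(s)$ with $d(i,j)\le t-s$. The input $u_i(t)$ depends only on those with $(j,s)\in\mathcal I(i,t)$. Moreover, every $k$-hop controller is a protocol of range at most $k$.
\end{lemma}

Write $v:=u-Kx$, $F:=A+BK$ and $c(x,u)=c_xx+c_uu$. Let $\zeta(0):=E\omega(0)$ and $\zeta(t):=D\omega(t)$ for $t\ge1$. Set $C:=5L^6$.

\begin{lemma}\label{lem:ker}
Under Assumption~\ref{as:reg}, the value $c(x(t),u(t))$ equals
\begin{equation}
y_c(t;v,\omega):=\sum_{\tau=0}^t\big[G_c(\tau)v(t-\tau)+H_c(\tau)\zeta(t-\tau)\big],
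\label{eq:y}
\end{equation}
where $H_c(\tau):=(c_x+c_uK)F^\tau$, $G_c(0):=c_u$ and $G_c(\tau):=H_c(\tau-1)B$ for $\tau\ge1$. These rows satisfy
\begin{equation}
\|G_c(\tau)\|_1\le2L^4\rho^\tau,\qquad\|H_c(\tau)\|_1\le L^3\rho^\tau.
\label{eq:ker}
\end{equation}
Every run satisfying \eqref{eq:con} has $\|v(t)\|\le2L^2$. Under this bound on $v$, the absolute values of the two terms with index $\tau$ in \eqref{eq:y} sum to at most $C\rho^\tau$.
\end{lemma}

\subsection{Loss Caused by a Finite Range}

Restarting a protocol erases its memory but causes a transient. Averaging over $h$ restart schedules divides that transient by $h$. Let $\omega^\circ$ denote $\omega$ with $\omega(0)$ replaced by $0$.

\begin{lemma}\label{lem:restart}
Let Assumption~\ref{as:reg} hold, and let some protocol have load from rest at most $1-\sigma$. For each integer $h\ge1$, there is a map $\omega\mapsto\bar v$ with $\|\bar v(t)\|\le2L^2$ and
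\begin{equation}
y_c(t;\bar v,\omega^\circ)\le1-\sigma+CL^2/h
\label{eq:restart}
\end{equation}
for all $c$, $t$ and $\omega\in\Omega$. Here $\bar v_i(t)$ is a function of the innovations indexed by $\mathcal I_h(i,t)$, and this function is the same for all $t\ge h$.
\end{lemma}

The controller below starts with a safe protocol and hands over gradually to $\bar v$. The margin gained during the handover allows it to accelerate, which produces the integral in \eqref{eq:ell}.

\begin{theorem}\label{thm:range}
Let Assumptions~\ref{as:com} and \ref{as:reg} hold on an arbitrary graph, and let the system be $\sigma$-feasible. For every $\varepsilon\in(0,1]$ and every integer
\begin{equation}
k\ge40L^8\,\ell(\varepsilon,\sigma),
\label{eq:k}
\end{equation}
there is a $k$-hop controller with $\hat\omega=\omega$, with $\|f_i^t(\cdot)\|\le2L^2$, and with load at most $1+\varepsilon$.
\end{theorem}

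The bound does not involve $N$, the degrees or the growth of $\mathcal G$, and $\Xi$ need not be convex. For disturbance-free systems, the excess load decays exponentially in $k$.

\subsection{Loss Caused by Finite Messages}

\begin{assumption}\label{as:poly}
The sets $\Xi$ and $\mathcal W_i$ are polytopes, given by inequalities, that contain the cube of radius $1/L$. The gains $K_i$ are given, and all data are rational.
\end{assumption}

Let $\gamma:=\varepsilon/(2L^6)$. The quantizer $Q$ acts on each coordinate and maps $a$ to a point of $\gamma\mathbb Z$ nearest to $(1-L\gamma)a$. Let $y_c^k$ denote the sum \eqref{eq:y} restricted to $\tau<k$.

\begin{lemma}\label{lem:quant}
Let Assumptions~\ref{as:reg} and \ref{as:poly} and inequality \eqref{eq:k} hold. If $\omega\in\Omega$ and $\|v(s)\|\le2L^2$ for all $s$, then $Q(\omega)\in\Omega$ and
\begin{align*}
|y_c(t;v,\omega)-y_c^k(t;v,\omega)|&\le\varepsilon,\\
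|y_c^k(t;v,\omega)-y_c^k(t;v,Q(\omega))|&\le\varepsilon.
\end{align*}
\end{lemma}

\section{COMMUNICATION-AWARE SAFE CONTROLLER SYNTHESIS}

With $\hat\omega=Q(\omega)$, each map $f_i^t$ becomes a finite table. The constraints are linear in the table entries, although the controller is nonlinear. For a finite set of coordinates, call a point a \emph{sample} if it lies in the projection of $\Omega$ onto those coordinates and has all entries in $\gamma\mathbb Z$.

\begin{definition}\label{def:op}
Fix $k=O(\ell)$ satisfying \eqref{eq:k}. The variables are a scalar $\lambda$ and one vector $f_i^t(\chi)$ for each $i\in\mathcal V$, $0\le t\le k$ and sample $\chi$ on $\mathcal I_k(i,t)$. Let $v^f_i(t)$ be $f_i^{\min\{t,k\}}$ evaluated at the restriction of $\omega$ to $\mathcal I_k(i,t)$. The linear program is
\begin{align}
\mathrm{OP}:\quad\min\ \lambda\quad\text{s.t.}\quad&\|f_i^t(\chi)\|\le2L^2,\label{eq:op1}\\
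&y_c^k(t;v^f,\omega)\le\lambda.\label{eq:op2}
\end{align}
Here \eqref{eq:op1} is imposed on every table entry. Constraint \eqref{eq:op2} is imposed for all $c\in\mathcal C$, all $0\le t\le2k-1$, and all samples $\omega$ on the coordinates that occur in it.
\end{definition}

\begin{theorem}\label{thm:lp}
Under Assumptions~\ref{as:com}--\ref{as:poly}, the following hold.

\textbf{a)} Every feasible point of $\mathrm{OP}$ defines a $k$-hop controller with $\hat\omega=Q(\omega)$ and load at most $\lambda+2\varepsilon$.

\textbf{b)} If the system is $\sigma$-feasible, the optimal value of $\mathrm{OP}$ is at most $1+2\varepsilon$.

\textbf{c)} Each message has $O(V_k\log(2/\varepsilon))$ bits. The program can be built and solved in time $2^{O(kV_k\log(2/\varepsilon))}$ times a polynomial in the input length.

Consequently, on graphs of bounded degree, Problem~\ref{prob} is solved with range $O(\ell)$ and messages of $2^{O(\ell)}$ bits, in time $2^{2^{O(\ell)}}$ times a polynomial in the input length.
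\end{theorem}

Take $\sigma=0$ in general, or $\sigma=1$ for a disturbance-free system. An optimal value above $1+2\varepsilon$ then proves that no protocol is safe. For disturbance-free systems on paths or grids of fixed dimension, part c) gives messages of length polylogarithmic in $1/\varepsilon$ and a time factor quasi-polynomial in $1/\varepsilon$.

\begin{remark}[Exact safety and the RSI set]\label{rem:rsi}
Suppose that \eqref{eq:ctrl} has load at most $\mu\ge1$. Feed the observer with $\mu\omega$ and divide the maps $f_i^t$ by $\mu$. By linearity of \eqref{eq:dyn}, the constraints \eqref{eq:con} then hold exactly for all $\omega\in\Omega/\mu$. The closed loop is time-invariant in the joint state formed by $x$, the observer memories and the counter $\min\{t,k\}$. Its reachable set is an RSI set in this joint space, and it covers all initial states in $E\Xi/\mu$.
\end{remark}

\begin{remark}[Volume maximization]
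The log-determinant objective of \cite{Liu} can be included. Consider a disturbance-free system, and let $\Xi$ be a product of Euclidean unit balls. Parts a) and b) remain valid, since their proofs use Assumption~\ref{as:poly} only through convexity and the inscribed cube. Constraint \eqref{eq:op2} is jointly linear in $(f,E)$. Maximizing $\sum_i\log\det E_i$ over $E_i\succ0$ with $\|E_i\|\le L$, subject to \eqref{eq:op1}--\eqref{eq:op2} and $\lambda=1+2\varepsilon$, is thus a convex program. Every such $E$ that admits a safe protocol is feasible for it. Conversely, the optimal ellipsoids form a safe set of initial states after division by $1+4\varepsilon$.
\end{remark}

\section{MATCHING LOWER BOUNDS}

This section constructs systems on which Theorem~\ref{thm:lp} cannot be improved. Assumption~\ref{as:reg} forbids narrow constraints. We therefore give each agent a few states that consume the slack of its constraints for about $\ell$ steps.

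\subsection{Agents That Enforce Linear Relations}

\begin{definition}\label{def:agent}
Fix $\sigma\in[0,1]$. A \emph{register agent} $i$ has inputs $(\nu_i,\mu_i)$, a vector of registers $r_i$ with one distinguished entry $z_i$, and scalar states $o_i,s_i,g_i,q_i$. Writing $+$ for the next value, its dynamics are
\begin{gather*}
r_i^+=\nu_i,\qquad o_i^+=z_i,\qquad s_i^+=(1+\sigma)s_i+\mu_i,\\
g_i^+=(1-\sigma)w_i,\qquad q_i^+=(1-\sigma)w_i-\mu_i.
\end{gather*}
Here $w_i\in[-1,1]$ is absent if $\sigma=1$. The value $s_i(0)$ is arbitrary in $[-1,1]$, and so is $z_i(0)$ if $i$ is declared a \emph{source}. All other initial values are zero. We impose $q_i\le1$, and we confine every state and input component to $[-2,2]$.

Let $p_i:=\sigma s_i+g_i$, and let $\psi$ be a linear form in registers and variables $o_j$. The \emph{relation} $\psi\le b$, where $b\in[0,1]$ and $\psi$ involves only agent $i$, is imposed by the constraint $\psi+p_i\le1+b$. The \emph{relation} $\psi=0$, where $\psi$ may also involve one neighbor, is imposed by $|\psi+p_i|\le1$ and $|\psi-p_i|\le1$.
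\end{definition}

The gain $\nu_i=0$, $\mu_i=-(1+\sigma)s_i$ gives $F^2=0$. Hence Assumptions~\ref{as:reg} and \ref{as:poly} hold with an absolute constant $L$ whenever the data are rational and the numbers of registers and the norms $\|\psi\|_1$ are absolutely bounded.

The coupling constraints can be written as relative-state constraints. Color the bounded-degree graph properly, place the state of each agent in a coordinate block reserved for its color, and keep its other blocks at zero. Every linear form in the states of two neighbors then equals $d(x_i-x_j)$ for some row $d$. The systems below thus use only the three constraint types of \cite{Liu}, with several directions $d$ per pair.

Call a run \emph{extreme} if $s_i(0)=1$ and $w_i\equiv1$ for all $i$.

\begin{lemma}\label{lem:pad}
For a system of register agents, the following hold.

\textbf{a)} If $\mu_i=-\sigma s_i$, all registers stay in $[-1,1]$ and all relations hold at all times, then all constraints hold. The zero input has load from rest at most $1-\sigma$.

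\textbf{b)} Consider any controller, centralized or not, with load at most $1+\varepsilon$. In an extreme run, every relation holds at time $t\ge1$ up to the error $\eta_t:=2\varepsilon(1+\sigma)^t$. Moreover, $\sum_{t=1}^T\eta_t\le4T/\ell$ for $T\le\ell$.
\end{lemma}

\begin{definition}\label{def:circuit}
A \emph{circuit} of depth $T$ is a directed graph of total degree at most three, with layers $0,\ldots,T$, whose edges lead from one layer to the next. Layer $0$ consists of sources with values in $[-1,1]$. Every other node has one input $a$ or two inputs $a,a'$, and is one of the following gates:
a \emph{copy} $a$; a \emph{negation} $-a$; an \emph{average} $\beta a+(1-\beta)a'$ with $\beta\in[0,1]$; a \emph{distance} $|a-a'|/2$; or a \emph{free gate}, whose value is not prescribed. All descendants of a distance gate must be copies or averages. Some gates carry a \emph{test}, which requires their value to be at most a given $b\in[0,1]$.

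The associated system has one register agent per node, and $\mathcal G$ is the underlying undirected graph. A non-free gate $i$ has one input register per parent $j$, with the relation that this register equals $o_j$. For a linear gate, a further relation sets $z_i$ equal to the gate function of the input registers. A distance gate has the relations $\pm(a-a')/2-z_i\le0$. A test adds the relation $z_i\le b$.
\end{definition}

\begin{lemma}\label{lem:circuit}
Consider the system associated with a circuit of depth $T\le\ell$.

\textbf{a)} Suppose that each free gate can be given a value in $[-1,1]$, as a function of the sources from which it descends, so that all tests always pass. Then the system is $\sigma$-feasible.

\textbf{b)} Consider an extreme run of a protocol with load at most $1+\varepsilon$. Evaluate the circuit exactly, giving each source or free gate $i$ in layer $t$ the value $z_i(t)$. Then every test passes up to the error $12T/\ell$.
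\end{lemma}

\subsection{Range, Bandwidth and Synthesis Time}

\begin{theorem}\label{thm:lower}
There are absolute constants $L_0,\ell_0,c_0>0$ with the following property. For every rational $\sigma\in[0,1]$ and every $\varepsilon\in(0,1]$ with $\ell\ge\ell_0$, there is a $\sigma$-feasible system of degree at most three that satisfies Assumptions~\ref{as:reg} and \ref{as:poly} with $L=L_0$, and on which every protocol with load at most $1+\varepsilon$

\textbf{a)} has range at least $c_0\ell$, and

\textbf{b)} needs at least $2^{c_0\ell}$ bits for one of its messages.

For $\sigma=1$, the system is disturbance-free.
\end{theorem}

Part b) makes no assumption on the architecture. In the worst case, no method of compressing remote information improves on the $k$-hop observer by more than a constant in the exponent.

The ETH states that, for some $a>0$, 3-SAT on $n$ variables cannot be solved in time $2^{an}$ times a polynomial \cite{ETH}.

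\begin{theorem}\label{thm:eth}
Fix a rational $\sigma\in[0,1]$ and assume the ETH. No algorithm solves Problem~\ref{prob} in time $2^{2^{o(\ell)}}$ times a polynomial in the input length. This holds for systems of degree at most three that satisfy Assumptions~\ref{as:reg} and \ref{as:poly} with an absolute constant $L$, and that are disturbance-free if $\sigma=1$.
\end{theorem}

Finally, call a controller \emph{centralized} if $u(t)$ may be any function of $x(0),\ldots,x(t)$.

\begin{theorem}\label{thm:central}
There are absolute constants $\varepsilon_1>0$, $L_1$ and $\Delta_1$ for which it is coNP-hard to distinguish the following cases: some centralized controller is safe; no centralized controller has load at most $1+\varepsilon_1$. This holds for disturbance-free systems that satisfy Assumptions~\ref{as:reg} and \ref{as:poly} with $L=L_1$ and whose constraints couple only neighbors in a graph of degree at most $\Delta_1$.
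\end{theorem}

On the same systems, Theorem~\ref{thm:lp} makes the corresponding distinction for protocols in polynomial time, for every fixed $\varepsilon$.

\section{CONCLUSION}

For uniformly stabilizable and well-scaled linear agents, $k$-hop observation recovers the safety of any one-hop protocol up to a factor $1+\varepsilon$, on every graph. The worst-case range is of order $\sigma^{-1}\ln(1+\sigma/\varepsilon)$. For bounded degree and well-scaled polytopic uncertainty, the same quantity determines the worst-case message length and, under the ETH, the synthesis time. The constants have not been optimized, and the results describe fundamental limits more than a numerical method. Measurement noise, unreliable links and nonconvex constraints are not covered.

\section*{APPENDIX}

We use $\rho\ge1/2$, $\sum_{\tau\ge0}\rho^\tau=L$ and $\sum_{\tau\ge0}\tau\rho^\tau\le L^2$.

\medskip
\noindent\textbf{\textit{Proof of Lemma~\ref{lem:cone}.}}
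At time $0$, the state and messages of agent $i$ are functions of $\omega_i(0)$. Suppose that the first claim holds up to time $t$. The data used for $u_i(t)$ are states of $i$ and messages of its neighbors at times at most $t$. They therefore depend only on the innovations indexed by $\mathcal I(i,t)$. The state and messages of $i$ at time $t+1$ are functions of these data and of $\omega_i(t+1)$, which completes the induction.

In the $k$-hop observer, induction on $d=d(i,j)\in\{1,\ldots,k\}$ shows that agent $i$ receives $\hat\omega_j(s)$ at time $s+d-1$. It can thus forward this value at time $s+d$, and it knows $\hat\chi_i(t)$ when it chooses $u_i(t)$. By \eqref{eq:dyn} and \eqref{eq:ctrl}, both $x_i$ and $u_i$ depend only on innovations within $k$ hops.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Lemma~\ref{lem:ker}.}}
We have $x(0)=\zeta(0)$, $x(t+1)=Fx(t)+Bv(t)+\zeta(t+1)$ and $c(x,u)=(c_x+c_uK)x+c_uv$. This gives \eqref{eq:y}. The bounds \eqref{eq:ker} follow from $\|c_x+c_uK\|_1\le L^2$ and $\|F^\tau\|\le L\rho^\tau$. A run satisfying \eqref{eq:con} has $\|v(t)\|\le L+L^2\le2L^2$. Since $\|\zeta(t)\|\le L$, the two terms with index $\tau$ contribute at most $(4L^6+L^4)\rho^\tau\le C\rho^\tau$.
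\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Lemma~\ref{lem:restart}.}}
For $0\le a\le t$, let $v^a(t)$ be the value of $v$ that the given protocol produces at time $t-a$ on the innovation sequence $(0,\omega(a+1),\omega(a+2),\ldots)$. This sequence lies in $\Omega$ and starts from rest, so $\|v^a(t)\|\le2L^2$. By Lemma~\ref{lem:cone}, $v_i^a(t)$ depends only on the $\omega_j(s)$ with $(j,s)\in\mathcal I(i,t)$ and $s>a$.

For $r\in\{0,\ldots,h-1\}$, let $a_r(t)$ be the largest element of $\{0\}\cup(r+h\mathbb N)$ that does not exceed $t$. Define
\[
v^{(r)}(t):=v^{a_r(t)}(t),\qquad\bar v:=\frac1h\sum_{r=0}^{h-1}v^{(r)}.
\]
The ages $t-a_r(t)$ are less than $h$. For $t\ge h$, they take each value in $\{0,\ldots,h-1\}$ exactly once. This proves the claims on dependence and time invariance.

Fix $t$ and $r$, and let $a=a_r(t)$. Then $v^{(r)}(s)=v^a(s)$ for $a\le s\le t$. In $y_c(t;v^{(r)},\omega^\circ)$, collect the terms containing $v^{(r)}(s)$ with $s\ge a$ or $\zeta(s)$ with $s>a$. Their sum is the value of $c$ at time $t-a$ in a run from rest, so it is at most $1-\sigma$. If $a=0$, the only other term is zero. If $a>0$, the other terms have $\tau\ge t-a$ and contribute at most $CL\rho^{t-a}$. The positive values of $a_r(t)$ are distinct for distinct $r$. These contributions therefore sum to at most $CL^2$, and averaging over $r$ gives \eqref{eq:restart}.
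\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Theorem~\ref{thm:range}.}}
Let $M:=4CL^2=20L^8$ and $h:=\lceil M/(2(\varepsilon+\sigma))\rceil$. Take $\bar v$ from Lemma~\ref{lem:restart}, so that
\[
\bar y:=y_c(t;\bar v,\omega^\circ)\le1-\sigma+(\varepsilon+\sigma)/2.
\]
Let $\omega\mapsto v^*$ be the map generated by a safe protocol, so that $y^*:=y_c(t;v^*,\omega)\le1$. Define $\varphi_0:=0$ and
\begin{align*}
\varphi_{t+1}&:=\min\{1,\ \varphi_t+(\varepsilon+\sigma\varphi_t)/M\},\\
v(t)&:=(1-\varphi_t)v^*(t)+\varphi_t\bar v(t).
\end{align*}
Then $\|v(t)\|\le2L^2$. Substitution in \eqref{eq:y} gives
\[
y_c(t;v,\omega)=(1-\varphi_t)y^*+\varphi_t\bar y+R,
\]
where
\begin{align*}
R={}&\sum_{\tau=0}^t(\varphi_t-\varphi_{t-\tau})G_c(\tau)(v^*-\bar v)(t-\tau)\\
&+(\varphi_t-\varphi_0)H_c(t)\zeta(0).
\end{align*}
Since $\varphi$ is nondecreasing, $0\le\varphi_t-\varphi_{t-\tau}\le\tau(\varepsilon+\sigma\varphi_t)/M$. Lemma~\ref{lem:ker} then yields
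\[
|R|\le\frac{\varepsilon+\sigma\varphi_t}{M}\sum_{\tau\ge0}2C\tau\rho^\tau\le\frac{\varepsilon+\sigma\varphi_t}{2}.
\]
Adding the three bounds, the terms in $\sigma$ cancel, and
\[
y_c(t;v,\omega)\le1+\varphi_t\varepsilon/2+\varepsilon/2\le1+\varepsilon.
\]

It remains to show that $v$ has the form required in \eqref{eq:ctrl}. If $\sigma>0$, then $\varepsilon+\sigma\varphi_t=\varepsilon(1+\sigma/M)^t$ as long as $\varphi_t<1$. Because $\ln(1+\sigma/M)\ge\sigma/(2M)$, we get $\varphi_t=1$ for $t\ge2M\ell$. If $\sigma=0$, the same conclusion follows from $\varphi_t=\min\{1,t\varepsilon/M\}$. By \eqref{eq:k}, $k\ge2M\ell$, and hence also $k\ge h$.

For $t<k$, we have $\mathcal I_k(i,t)=\mathcal I(i,t)$, so $v_i(t)$ is a function of $\hat\chi_i(t)$ by Lemmas~\ref{lem:cone} and \ref{lem:restart}. For $t\ge k$, we have $v_i(t)=\bar v_i(t)$, which is a fixed function of $\hat\chi_i(t)$.
\hfill$\blacksquare$

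\medskip
\noindent\textbf{\textit{Proof of Lemma~\ref{lem:quant}.}}
Write $Q(\omega)=(1-L\gamma)\omega+L\gamma\omega'$, where all coordinates of $\omega'$ have absolute value at most $1/L$. Then $\omega'\in\Omega$, and convexity gives $Q(\omega)\in\Omega$. Each coordinate of $Q(\omega)-\omega$ is at most $2L\gamma$ in absolute value. By \eqref{eq:ker}, the second difference in the lemma is at most
$\sum_\tau L^3\rho^\tau\cdot L\cdot2L\gamma=2L^6\gamma=\varepsilon$.
By Lemma~\ref{lem:ker}, the first is at most
\[
CL\rho^k\le5L^7e^{-k/L}\le5L^7(1+1/\varepsilon)^{-40L^7}\le\varepsilon,
\]
where we used $\ell\ge\ln(1+1/\varepsilon)$ and $1+1/\varepsilon\ge2$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Theorem~\ref{thm:lp}.}}
a) For $t\ge2k-1$, the expression $y_c^k(t;v^f,\omega)$ involves only the tables $f_i^k$ and innovations at positive times. Up to a time shift, constraint \eqref{eq:op2} is the same for all these $t$. It therefore holds for every $t\in\mathbb N$. For $\omega\in\Omega$, the restrictions of $Q(\omega)$ are samples. The sequence $v$ generated by the controller thus satisfies $y_c^k(t;v,Q(\omega))\le\lambda$. Lemma~\ref{lem:quant} gives $y_c(t;v,\omega)\le\lambda+2\varepsilon$.

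b) Restrict the maps of Theorem~\ref{thm:range} to samples. They satisfy \eqref{eq:op1}. Every sample extends to an element of $\Omega$, so the first estimate of Lemma~\ref{lem:quant} gives \eqref{eq:op2} with $\lambda=1+2\varepsilon$.

c) Each constraint \eqref{eq:op2} involves innovations of at most $2V_k$ agents at no more than $2k$ times. It thus has at most $P:=(2/\gamma+1)^{4kLV_k}$ candidate samples, and the same bound holds for each table. One linear feasibility problem decides whether a candidate is a sample. The program has $O(k(N+|\mathcal C|)P)$ variables and constraints, and its coefficients have bit length polynomial in $k$ and the input length. Linear programming in polynomial time gives the time bound. A message contains at most $LV_k$ numbers, each taking at most $2/\gamma+1$ values.

For degree at most $\Delta\ge2$, we have $V_k\le\Delta^{k+1}$, and $\log(2/\varepsilon)=O(\ell)$. Applying a)--c) with $\varepsilon/4$ in place of $\varepsilon$ solves Problem~\ref{prob}.
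\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Lemma~\ref{lem:pad}.}}
a) The input $\mu_i=-\sigma s_i$ keeps $s_i$ constant. Hence $|p_i|\le1$ and $|q_i|\le1$, and all constraints follow. From rest with zero input, only $g_i$ and $q_i$ can be nonzero, and both are at most $1-\sigma$ in absolute value. All right-hand sides are at least $1$, so the load from rest is at most $1-\sigma$.

b) The bound $q_i\le1+\varepsilon$ forces $\mu_i\ge-\sigma-\varepsilon$. Thus $\delta_t:=1-s_i(t)$ satisfies $\delta_0=0$ and $\delta_{t+1}\le(1+\sigma)\delta_t+\varepsilon$. It follows that $\varepsilon+\sigma\delta_t\le\varepsilon(1+\sigma)^t$. For $t\ge1$, we have $p_i(t)=1-\sigma\delta_t$, so
\[
\psi\le(1+b)(1+\varepsilon)-p_i(t)\le b+2\varepsilon(1+\sigma)^t.
\]
For a relation $\psi=0$, apply this to $\pm\psi$ with $b=0$.

If $\sigma>0$, then $\sum_{t=1}^T\eta_t\le4\varepsilon(e^{\sigma T}-1)/\sigma$. For $T\le\ell$, Bernoulli's inequality gives
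\[
e^{\sigma T}=(1+\sigma/\varepsilon)^{T/\ell}\le1+\frac{\sigma T}{\varepsilon\ell},
\]
which proves the last claim. If $\sigma=0$, the sum equals $2T/\ell$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Lemma~\ref{lem:circuit}.}}
a) Every agent forwards the source values that it knows. A gate in layer $t$ then knows, at time $t-1$, all sources from which it descends. It makes its registers equal to its exact inputs and value at time $t$, and zero at all other times. Sources set their registers to zero from time $1$ on. For a parent $j$ of this gate, $o_j$ equals the value of $j$ at time $t$ and is zero otherwise. All relations therefore hold at all times, and Lemma~\ref{lem:pad}a) applies.

b) Let $Z_i$ be the exact value of node $i$, and let $S_t:=2\sum_{s=1}^t\eta_s$. We claim that every node $i$ in layer $t$ satisfies $z_i(t)\ge Z_i-S_t$. We also claim that $|z_i(t)-Z_i|\le S_t$ unless $i$ is a distance gate or descends from one.

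The error is zero at sources and free gates. At any other gate, the register of parent $j$ is within $\eta_t$ of $z_j(t-1)$, and the gate relation adds an error of at most $\eta_t$. All gate functions are $1$-Lipschitz in the infinity norm. By induction, this gives the two-sided bound where it is claimed, and the lower bound at distance gates, whose parents satisfy the two-sided bound. Copies and averages are monotone, so they propagate the lower bound. At a tested gate,
$Z_i\le z_i(t)+S_t\le b+\eta_t+S_t\le b+12T/\ell$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Theorem~\ref{thm:lower}.}}
Let $m\ge1$ and $n:=8m$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ in $\{\pm1\}^n$ has at most $2^ne^{-m}$ points. A greedy choice therefore gives a set $Y\subset\{\pm1\}^n$ of $2^m$ words with pairwise Hamming distances at least $n/4$.

The circuit has sources $\alpha_y$, $y\in Y$, and $\theta_1,\ldots,\theta_n$. A tree of averages leads from the sources $\alpha_y$ to a node $i_1$. A disjoint tree leads from the sources $\theta_l$ to a node $i_2$ in the same layer. These two nodes are the parents of the only free gate $i_0$, whose value we call $Z$. For each $y\in Y$, the circuit computes and tests
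\begin{equation}
\frac15\cdot\frac{|Z-\alpha_y|}{2}+\frac45\cdot\frac{y^\top\theta}{n}\le\frac45.
\label{eq:test}
\end{equation}
Values are duplicated by binary trees of copies, and layers are aligned by chains of copies. The depth satisfies $T\le c_1m$ for an absolute constant $c_1$. Choose $m:=\lfloor\ell/(121c_1)\rfloor$, which is at least $\max\{1,c_0\ell\}$ for suitable $c_0$ and $\ell_0$.

For distinct $y,y'\in Y$, we have $(y+y')^\top\theta\le\|y+y'\|_1\le3n/2$. Hence at most one $y$ satisfies $y^\top\theta>3n/4$. Choose $Z=\alpha_y$ for this word, and $Z=0$ if there is none. All tests \eqref{eq:test} then pass. Since $i_0$ descends from every source, the system is $\sigma$-feasible.

Now take a protocol with load at most $1+\varepsilon$. Consider its extreme runs with $\alpha\in\{\pm1\}^Y$ and $\theta=y\in Y$. Let $T_0$ be the layer of $i_0$. By Lemma~\ref{lem:circuit}b), the value $Z=z_{i_0}(T_0)$ satisfies $|Z-\alpha_y|\le120T/\ell<1$. Thus the sign of $Z$ is $\alpha_y$. This value is a component of $u_{i_0}(T_0-1)$.

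A node in layer $t$ is at distance at least $t$ from every source, with equality only for the sources from which it descends. Since $i_1$ descends from $2^m$ sources, $T_0>m$. This proves a).

By Lemma~\ref{lem:cone}, all data available to $i_0$ at time $T_0-1$ are the same in all these runs, except for the two messages sent at that time by $i_1$ and $i_2$. The first message depends only on $\alpha$, and the second only on $\theta$. Varying $\theta$ over $Y$ shows that the first message determines every $\alpha_y$. It therefore takes at least $2^{2^m}$ values, which proves b).
\hfill$\blacksquare$

\medskip
The last two proofs use the following known result. For a graph $\Gamma$ on $n$ vertices, let $\operatorname{mc}(\Gamma)$ be the largest fraction of its edges in a cut. There is a constant $\delta\in(0,1)$ such that, given $\Gamma$ of degree at most three without isolated vertices and a rational $b\in[0,1]$, it is NP-hard to distinguish $\operatorname{mc}(\Gamma)\ge b+\delta$ from $\operatorname{mc}(\Gamma)\le b$ \cite{Alimonti,Arora}. By convexity, $\operatorname{mc}(\Gamma)$ is the maximum over $\theta\in[-1,1]^n$ of the mean of $|\theta_i-\theta_j|/2$ over the edges.

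\medskip
\noindent\textbf{\textit{Proof of Theorem~\ref{thm:eth}.}}
A circuit of polynomial size and depth $T=O(\log n)$, without free gates, computes this mean from sources $\theta_i$ and tests it against $b$. Choose $\varepsilon$ to be a power of $1/2$ with $12T/\delta<\ell\le48T/\delta$. This is possible by the properties listed after \eqref{eq:ell}, and $\varepsilon$ has $O(\log n)$ bits.

If $\operatorname{mc}(\Gamma)\le b$, the system is $\sigma$-feasible by Lemma~\ref{lem:circuit}a). If $\operatorname{mc}(\Gamma)\ge b+\delta$, no protocol has load at most $1+\varepsilon$ by Lemma~\ref{lem:circuit}b). An algorithm for Problem~\ref{prob} thus separates the two cases. Since $\ell=O(\log n)$, the running time excluded in the theorem would be $2^{n^{o(1)}}$. Composing with the polynomial reduction from 3-SAT contradicts the ETH.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Theorem~\ref{thm:central}.}}
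There are an integer $d_0$ and a rational $h_0>0$ such that, for every $n$, one can construct in polynomial time a $d_0$-regular multigraph $X$ on $n$ vertices in which at least $h_0\min\{|S|,n-|S|\}$ edges leave each vertex set $S$ \cite[Lemma~2.1]{Dinur}. Discard its loops, and let $\mathcal G$ be the union of $\Gamma$ and $X$. Put $\kappa:=2|\mathcal E(\Gamma)|/(3n)\in[1/3,1]$.

Each vertex $i$ is a register agent with $\sigma=1$, and is a source with $z_i(0)=\theta_i$. It has registers $a_{ij},m_{ij}$ for each neighbor $j$ in $\Gamma$, and a register $\phi_{ie}$ for each incident edge $e$ of $X$. The relations are
\begin{gather*}
a_{ij}-o_j=0,\qquad\pm(o_i-a_{ij})/2-m_{ij}\le0,\\
\phi_{ie}+\phi_{je}=0\quad\text{for each edge $e=\{i,j\}$ of $X$},\\
\frac13\sum_jm_{ij}-\frac1{h_0}\sum_e\phi_{ie}\le\kappa b.
\end{gather*}
Let $\chi_i:=\frac16\sum_j|\theta_i-\theta_j|\in[0,1]$, with the sum taken over neighbors in $\Gamma$, and let $\bar\chi$ be the mean of the $\chi_i$. Then $\max_\theta\bar\chi=\kappa\operatorname{mc}(\Gamma)$.

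Suppose that $\operatorname{mc}(\Gamma)\le b$. The numbers $h_0(\chi_i-\bar\chi)$ sum to zero. Their sum over any set $S$ is at most $h_0\min\{|S|,n-|S|\}$ in absolute value. By the max-flow min-cut theorem, there is a flow on $X$ with $\phi_{ie}=-\phi_{je}$, $|\phi_{ie}|\le1$ and $\sum_e\phi_{ie}=h_0(\chi_i-\bar\chi)$. A centralized controller loads this flow, $a_{ij}=\theta_j$ and $m_{ij}=|\theta_i-\theta_j|/2$ at time $1$. It sets all other register values at positive times to zero. The left side of the last relation is $\bar\chi\le\kappa b$ at time $1$ and zero otherwise. All relations hold, so Lemma~\ref{lem:pad}a) gives a safe controller.

Conversely, let a centralized controller have load at most $1+\varepsilon$. In an extreme run, every relation holds at time $1$ up to $\eta_1=4\varepsilon$. Hence $\frac13\sum_jm_{ij}\ge\chi_i-3\eta_1/2$ and $\sum_{i,e}\phi_{ie}\le nd_0\eta_1/2$. Averaging the last relation over $i$ and maximizing over $\theta$ gives
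\[
\kappa\operatorname{mc}(\Gamma)\le\kappa b+(10+2d_0/h_0)\varepsilon.
\]
For a constant $\varepsilon=\varepsilon_1<\delta/(30+6d_0/h_0)$, this implies $\operatorname{mc}(\Gamma)<b+\delta$.
\hfill$\blacksquare$

\end{document}
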